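# Maximal admissible wealth with transaction costs and continuous prices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compute the least upper bound of the payoffs of all admissible strategies in a market with continuous prices and continuous, positive proportional transaction costs. No assumption is made on arbitrage or on the semimartingale property. The bound is a finite function of the price path, the same for every filtration. Its reciprocal is the largest probability of reaching maturity under a random liquidation time which makes all round trips unprofitable.

For one asset and a constant cost, the logarithm of the bound is an explicit combination of the upward and downward truncated variations of the log price. For many correlated Brownian or fractional Brownian assets, with bounded coefficients and a common constant cost, we find its exact logarithmic asymptotics as the Gaussian width of the market diverges. With $d$ independent identically distributed Black-Scholes assets the bound is $d^{\beta+o(1)}$ in probability, with $\beta$ explicit.

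**Key Words:** transaction costs – admissible strategies – truncated variation – superhedging – Gaussian width

**JEL Classification:** G11, G13

**Mathematics Subject Classification (2020):** 91G10, 60G15, 60G17, 26A45

## 1 Introduction

In a frictionless market, the requirement that wealth remain nonnegative puts no cap on its size. In the Black-Scholes model, events of small probability have small prices, so the essential supremum of the payoffs available from one unit of capital is infinite.

With proportional transaction costs the same requirement is much more restrictive. Guasoni [Gua02] shows that the trading volumes of admissible strategies are bounded in probability, provided that a slightly narrower spread contains a local martingale under an equivalent measure. From this bound he obtains optimal strategies for prices which need not be semimartingales. He also observes that such a bound should not depend on the probability chosen by the agent. This suggests asking for the best bound of all, namely
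$$
\operatorname*{ess\,sup}_{\theta\in\mathcal A_c}V^c_T(\theta),
$$
where $\mathcal A_c$ is the set of admissible strategies with capital $c$ and $V_T^c$ is the liquidation value.

We compute this random variable when prices and costs are continuous. It equals $cW$, where $W$ is a finite, locally Lipschitz function of the path of bid and ask prices, and it does not depend on the filtration (Theorem 5.2). As a consequence, every path in the support of the model has a positive price: superhedging the indicator of a shrinking neighborhood of the path costs $1/W$ in the limit. A dual formula identifies $1/W$ as a maximal survival probability (Theorem 3.3).

For one asset $X$ with bid $(1-k)X$, ask $(1+k)X$ and constant $k$, we prove that (Theorem 4.1)
$$
\log W=\frac{1+k}{2k}\,\mathrm{UTV}^\ell(\log X)+\frac{1-k}{2k}\,\mathrm{DTV}^\ell(\log X),\qquad \ell=\log\frac{1+k}{1-k},
$$
where $\mathrm{UTV}^\ell$ and $\mathrm{DTV}^\ell$ are the upward and downward truncated variations.

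With several assets, the gains on one position can serve as collateral for another, and the problem changes in nature. We solve it asymptotically for arbitrarily correlated fractional Brownian log prices with bounded coefficients and a common constant cost (Theorem 6.1). To leading order, correlations matter only through the Gaussian width of the volatility vectors. For $d$ independent Black-Scholes assets with volatility $\sigma$ and bounded drifts, the result reads
$$
\frac{\log W}{\log d}\longrightarrow \frac{\sigma^2T}{2\left(\ell-\frac{2k}{1+k}\right)}\qquad\text{in probability, as } d\to\infty .
$$
Thus complete knowledge of $d$ independent price paths is worth only a power of $d$.

The closest earlier result is due to Czichowsky, Peyre, Schachermayer and Yang [CPSY18]. In their proof that expected utility is finite in the fractional Black-Scholes model, they bound the wealth from one asset, path by path, by $cK^N$. Here $N$ counts the fluctuations of a fixed small size, and $K$ is a constant which is not optimized. The existence of a pathwise bound for one asset is therefore their idea. Our contribution is its exact value, its duality, and its dependence on the number of assets.

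Łochowski [Łoc11] shows that $\exp\mathrm{UTV}^\ell(\log X)$ is the best wealth of an agent who neither borrows nor sells short. Salov [Sal07] gives algorithms for maximal profits on a discrete price series with margin requirements. General superhedging theorems under transaction costs are proved in [GRS08] and [DS17]. Our dual variables are related to the dual paths of the von Neumann-Gale model [DET06]. The formula for $1/W$ resembles the description of optimal frictionless arbitrage as a survival probability [FK10].

Section 2 introduces the model. Sections 3 and 4 are deterministic, and contain the duality and the closed formula. Section 5 returns to adapted strategies. Section 6 deals with many assets, and Section 7 collects examples, including two on the edge of the no-arbitrage condition. Prices with jumps are not treated.

## 2 The market model

We work on a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t)_{0\le t\le T},P)$ satisfying the usual conditions. There is a safe asset equal to $1$, and there are $d$ risky assets, each exchanged against cash.

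**Assumption 2.1.** The prices $X^i$ and the costs $k^i$ are continuous adapted processes, with $X^i_t>0$ and $0<k^i_t<1$ for all $t\in[0,T]$.

A *scenario* is a continuous function $q=(b,a):[0,T]\to\mathbb R^{2d}$ with $0<b^i_t<a^i_t$. We give the set $\mathcal Q$ of scenarios the uniform norm. The bid and ask prices $S=((1-k)X,(1+k)X)$ form a random element of $\mathcal Q$.

A *plan* is a right-continuous function $\theta:[0,T]\to\mathbb R^d$ of finite variation, with $\theta_{0-}=0$. Let $\theta=L-M$ be its minimal decomposition into purchases and sales, and let $\|\theta\|_t=\sum_i(L^i_t+M^i_t)$ be its volume. Its liquidation value along $q$ is
$$
V^c_t(\theta)=c+\sum_{i=1}^d\left(\int_{[0,t]}b^i\,dM^i-\int_{[0,t]}a^i\,dL^i+(\theta^i_t)^+b^i_t-(\theta^i_t)^-a^i_t\right). \tag{1}
$$
We write $V^c_t(\theta;q)$ when the scenario varies, and we set $V^c_{0-}=c$. Three properties follow directly from (1).

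i) $V^c(\theta)$ is right-continuous and $V^c_t\le V^c_{t-}$, with equality if the trade at $t$ merely closes all positions. In particular, $V^c(\theta)$ is lower semicontinuous and attains its minimum.

ii) $\theta\mapsto V^0_t(\theta)$ is positively homogeneous and superadditive.

iii) $|V^c_t(\theta;q)-V^c_t(\theta;q')|\le 2\|q-q'\|\,\|\theta\|_T$.

**Definition 2.2.** A plan is *$c$-solvent* along $q$ if $V^c_t(\theta)\ge0$ for all $t$. The set $\mathcal A_c$ consists of the adapted processes whose paths are almost surely $c$-solvent plans along $S$. The *maximal wealth* of a scenario is
$$
W(q)=\sup\{V^1_T(\theta):\theta\text{ is $1$-solvent along }q\}\in[1,\infty].
$$

**Remark 2.3.** Up to an integration by parts, (1) is the value used in [Gua02]. The predictable strategy there is $\theta_{t-}$, whose value is $V^c_{t-}(\theta)$. By i), and since a trade at $T$ is never useful, the two conventions lead to the same bounds.

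Let $\mathcal P$ be the countable set of step plans with rational values and with jumps at rational multiples of $T$.

**Lemma 2.4.** $W(q)=\sup\{V^1_T(\varphi):\varphi\in\mathcal P,\ \min_tV^1_t(\varphi)>0\}$.

*Proof.* Let $\theta$ be $1$-solvent and set $t_j=jT/n$. Let $\varphi$ equal $\theta_{t_j}$ on $[t_j,t_{j+1})$, with $\varphi_T=\theta_T$. Denote by $m$ the largest oscillation of a quote on one of the intervals $[t_j,t_{j+1}]$.

Postponing a trade to the next grid point costs at most $m$ per share, and netting trades can only help. Hence $V^0_{t_j}(\varphi)\ge V^0_{t_j}(\theta)-m\|\theta\|_T$. Between grid points, $V^0(\varphi)$ moves by at most $m\|\theta\|_T$.

Fix a rational $\varepsilon>0$. Taking $n$ large and rounding the finitely many values, we find $\varphi\in\mathcal P$ with
$$
\min_tV^0_t(\varphi)>-1-\varepsilon,\qquad V^0_T(\varphi)>V^0_T(\theta)-\varepsilon .
$$
The plan $\varphi/(1+\varepsilon)$ then has a strictly positive value $V^1$, which ends above $V^1_T(\theta)/(1+\varepsilon)$. $\square$

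## 3 Duality along a scenario

Fix $q\in\mathcal Q$. A *round trip* opens a position of one share at time $s$ and closes it at time $t\ge s$. Its value at time $u$, in the long and in the short case respectively, is
$$
g^{i,+}_{s,t}(u)=(b^i_{u\wedge t}-a^i_s)1_{\{u\ge s\}},\qquad g^{i,-}_{s,t}(u)=(b^i_s-a^i_{u\wedge t})1_{\{u\ge s\}}.
$$
These functions are bounded and lower semicontinuous. Let $\mathcal G$ be the convex cone which they generate.

**Lemma 3.1.** If $\varphi$ is a step plan, then $V^0(\varphi)\in\mathcal G$. Conversely, every $g\in\mathcal G$ satisfies $g\le V^0(\varphi)$ for some step plan $\varphi$.

*Proof.* The converse follows from superadditivity. For the first claim we may assume $d=1$. Let $0=y_0<y_1<\dots<y_m$ be zero and the positive values of $\varphi$. Then
$$
\varphi^+=\sum_{j=1}^m(y_j-y_{j-1})1_{\{\varphi\ge y_j\}},
$$
and $\varphi^-$ has a similar decomposition. Each level set is a finite union of intervals, and each maximal interval corresponds to a round trip. No two of these round trips trade in opposite directions at the same date, or hold positions of opposite signs. Hence (1) is additive over them. $\square$

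Even if the scenario offers an arbitrage, the profit may be removed by the threat of an early liquidation.

**Definition 3.2.** A probability $\nu$ on $[0,T]$ is a *consistent horizon* for $q$ if $\int g\,d\nu\le0$ for every round trip $g$.

For instance, $\delta_0$ is always consistent.

**Theorem 3.3.** For every scenario, with the convention $1/\infty=0$,
$$
\frac1{W(q)}=\max\{\nu(\{T\}):\nu\text{ is a consistent horizon for }q\}.
$$

*Proof.* Let $\nu$ be consistent, and let $\varphi$ be a $1$-solvent step plan. By Lemma 3.1,
$$
\nu(\{T\})V^1_T(\varphi)\le\int V^1(\varphi)\,d\nu\le1 .
$$
Lemma 2.4 now gives $\nu(\{T\})\le1/W$. This settles the case $W=\infty$.

Assume $W<\infty$. Let $\mathcal M$ be the set of probabilities on $[0,T]$ with $\nu(\{T\})\ge1/W$, which is convex and weakly compact. Given $g\in\mathcal G$, choose a step plan with $V^0(\varphi)\ge g$. Let $-c\le0$ be the minimum of $V^0(\varphi)$, attained at $t_0$. For every $c'>c$ the plan $\varphi/c'$ is $1$-solvent, whence $V^0_T(\varphi)\le(W-1)c$. The measure $\nu=W^{-1}\delta_T+(1-W^{-1})\delta_{t_0}$ belongs to $\mathcal M$ and satisfies
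$$
\int g\,d\nu\le W^{-1}(W-1)c-(1-W^{-1})c=0 .
$$
The map $(\nu,g)\mapsto\int g\,d\nu$ is affine in each variable and lower semicontinuous on the compact set $\mathcal M$. By the minimax theorem [Fan53],
$$
\min_{\nu\in\mathcal M}\,\sup_{g\in\mathcal G}\int g\,d\nu=\sup_{g\in\mathcal G}\,\min_{\nu\in\mathcal M}\int g\,d\nu\le0 .
$$
Hence $\mathcal M$ contains a consistent horizon. $\square$

**Corollary 3.4.** Let $q^i=(b^i,a^i)$. Then $W(q)\le\prod_{i=1}^dW(q^i)$.

*Proof.* Take independent random times $\zeta_i$ whose laws are optimal horizons for the scenarios $q^i$, and set $\zeta=\min_i\zeta_i$. If $g$ is a round trip in asset $i$, then for every $r$ the function $g(\cdot\wedge r)$ is either zero or another round trip in that asset. Conditioning on $\min_{j\ne i}\zeta_j$, we get $E[g(\zeta)]\le0$. Thus the law of $\zeta$ is consistent, and its mass at $T$ is $\prod_iW(q^i)^{-1}$. $\square$

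## 4 The case of one risky asset

In this section $d=1$, $b=(1-k)X$ and $a=(1+k)X$, where $X$ is a positive continuous function and $k\in(0,1)$ is a constant. We set
$$
x=\log X,\qquad\lambda=\frac{1+k}{1-k},\qquad\ell=\log\lambda,\qquad\pi_\pm=\frac{1\pm k}{2k}.
$$
Note that $\pi_+=a/(a-b)$, $\pi_-=b/(a-b)$ and $\pi_+-\pi_-=1$. Following [Łoc11], the truncated variations are
$$
\mathrm{UTV}^\ell(x)=\sup_{0\le s_1<t_1<\dots<s_n<t_n\le T}\ \sum_{j=1}^n(x_{t_j}-x_{s_j}-\ell)^+,\qquad \mathrm{DTV}^\ell(x)=\mathrm{UTV}^\ell(-x).
$$

**Theorem 4.1.** The supremum defining $W$ is finite and attained, and
$$
\log W=\pi_+\mathrm{UTV}^\ell(x)+\pi_-\mathrm{DTV}^\ell(x).
$$

The proof marks the portfolio at a price $Z$ inside the spread. This price is obtained by reflection *backward* in time, so that it rises only at the ask and falls only at the bid. The link between reflection and truncated variation is known [ŁM13, ŁG15]. We prove the version that we need.

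**Lemma 4.2.** Suppose that $\max b>\min a$. There are a continuous function $Z$ with $b\le Z\le a$, continuous nondecreasing functions $U,D$ vanishing at $0$, and times $\tau_1<\dots<\tau_n$, such that:

i) $\log Z=\log Z_0+U-D$, where $dU$ is carried by $\{Z=a\}$ and $dD$ by $\{Z=b\}$;

ii) $Z$ is constant on $[0,\tau_1]$ and on $[\tau_n,T]$;

iii) the intervals $[\tau_j,\tau_{j+1})$ are alternately *rising* and *falling*. On a rising interval $Z>b$, $Z_{\tau_j}=a_{\tau_j}$ and $Z_{\tau_{j+1}}=b_{\tau_{j+1}}$. On a falling interval $Z<a$, $Z_{\tau_j}=b_{\tau_j}$ and $Z_{\tau_{j+1}}=a_{\tau_{j+1}}$;

iv) $U_T=\mathrm{UTV}^\ell(x)$ and $D_T=\mathrm{DTV}^\ell(x)$.

*Proof.* Let $t_*$ be the smallest $t$ such that $\max_{[t,T]}b\le\min_{[t,T]}a$. Then $t_*>0$, and by continuity equality holds at $t_*$. On $[t_*,T]$ let $Z$ equal this common value. Then $Z$ touches both $a$ and $b$ in $[t_*,T]$.

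The Skorokhod problem on a compact interval has a solution for every continuous input [KLRS07]. That is, the input can be kept in the interval by two continuous nondecreasing regulators, each acting only at its own endpoint. Apply this on $[\log(1-k),\log(1+k)]$ to the input $u\mapsto\log Z_{t_*}-x_{t_*-u}$, $0\le u\le t_*$, and define $\log Z_{t_*-u}-x_{t_*-u}$ to be the solution. Backward in time, $Z$ is pushed down only at $a$ and up only at $b$. This is i).

Let $\tau_1$ be the first time at which $Z$ touches $a$ or $b$. Let $\tau_{j+1}$ be the first time after $\tau_j$ at which it touches the other side. The two contact sets are disjoint and compact, so the sequence stops at some $\tau_n$. Both sides are touched in $[t_*,T]$, so $\tau_n\ge t_*$. This gives ii) and iii).

Finally, $\log Z-x$ stays in an interval of length $\ell$. Hence $x_t-x_s-\ell\le U_t-U_s$ for $s<t$, and $\mathrm{UTV}^\ell(x)\le U_T$. Conversely, $U$ grows only on rising intervals. On each of them $D$ is constant, so the increment of $U$ equals $x_{\tau_{j+1}}-x_{\tau_j}-\ell$. Thus $U_T\le\mathrm{UTV}^\ell(x)$. The argument for $D$ is symmetric. $\square$

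*Proof of Theorem 4.1.* If $\max b\le\min a$, both truncated variations vanish. In that case we take for $Z$ a constant inside the spread, and $U=D=0$. Otherwise we use Lemma 4.2. Set $A=\pi_+U+\pi_-D$.

For a plan $\theta$, let $N_t$ be its cash position plus $\theta_tZ_t$, with initial capital $1$. By (1) and integration by parts,
$$
N_t=1+\int_0^t\theta\,dZ-\int_{[0,t]}(a-Z)\,dL-\int_{[0,t]}(Z-b)\,dM, \tag{2}
$$
$$
V^1_t(\theta)=N_t-\theta_t^+(Z_t-b_t)-\theta_t^-(a_t-Z_t). \tag{3}
$$

Suppose that $\theta$ is $1$-solvent. By (3), we have $\theta^+Z\le\pi_+N$ on $\{Z=a\}$ and $\theta^-Z\le\pi_-N$ on $\{Z=b\}$. Therefore
$$
\theta\,dZ\le\theta^+Z\,dU+\theta^-Z\,dD\le N\,dA .
$$
Now (2) gives $N_t\le1+\int_0^tN\,dA$. By Gronwall's lemma, $V^1_T(\theta)\le N_T\le e^{A_T}$.

It remains to attain this bound. The zero plan does so if $\max b\le\min a$. Otherwise, define
$$
\theta_t=\begin{cases}\ \ \pi_+e^{A_t}/Z_t&\text{on rising intervals},\\-\pi_-e^{A_t}/Z_t&\text{on falling intervals},\\ \ \ 0&\text{outside }[\tau_1,\tau_n).\end{cases}
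$$
On a rising interval $\theta$ is a positive multiple of $e^{\pi_-U}$, so it only buys, and only where $Z=a$. On a falling interval it is a negative multiple of $e^{\pi_+D}$, so it only sells, and only where $Z=b$. At each $\tau_j$ it jumps up if $Z=a$ and down if $Z=b$. Hence the last two integrals in (2) vanish. Since $\theta\,dZ=e^A\,dA$, we obtain $N=e^A$.

By (3), on rising and falling intervals respectively,
$$
V^1=N\big(1-\pi_+(1-b/Z)\big),\qquad V^1=N\big(1-\pi_-(a/Z-1)\big).
$$
Both are nonnegative, because $b/Z\ge1/\lambda$, $a/Z\le\lambda$ and $\pi_+(1-1/\lambda)=\pi_-(\lambda-1)=1$. Thus $\theta$ is $1$-solvent and $V^1_T(\theta)=e^{A_T}$. We conclude by Lemma 4.2 iv). $\square$

## 5 The least upper bound of admissible payoffs

We return to $d$ assets and variable costs. For $\delta>0$ smaller than half of the least spread of $q$, let $q^\delta=(b+\delta,a-\delta)$.

**Proposition 5.1.** The function $W$ is finite and locally Lipschitz on $\mathcal Q$. Every plan which is $c$-solvent along $q$, with $c>0$, satisfies
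$$
V^c_T(\theta)\le c\,W(q),\qquad\|\theta\|_T\le c\,W(q^\delta)/\delta. \tag{4}
$$

*Proof.* Write $q=((1-k)X,(1+k)X)$. Replacing each $k^i$ by its minimum over $[0,T]$ narrows the spreads, and so increases $W$. Finiteness then follows from Corollary 3.4 and Theorem 4.1.

The first bound in (4) holds by homogeneity. For the second we use, as in [Gua02], the saving from a narrower spread:
$$
V^c_t(\theta;q^\delta)\ge V^c_t(\theta;q)+\delta\|\theta\|_t .
$$
Thus $\theta$ is $c$-solvent along $q^\delta$, where its final value is at least $\delta\|\theta\|_T$.

Now let $4\delta$ be smaller than the least spread of $q$, and let $q',q''$ be scenarios within distance $\delta$ of $q$. The spreads of $(q')^\delta$ contain those of $q^{2\delta}$. So every plan which is $1$-solvent along $q'$ has volume at most $C=W(q^{2\delta})/\delta$. By property iii) of Section 2, such a plan is solvent along $q''$ with capital $1+2C\|q'-q''\|$, and its final value does not decrease. Hence
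$$
W(q')\le(1+2C\|q'-q''\|)\,W(q'').
$$
We conclude by symmetry, since $W(q'')\le W(q^{2\delta})$. $\square$

The definition of $W$ allows the plan to depend on the whole scenario. Nevertheless, adapted strategies reach the same bound.

**Theorem 5.2.** Under Assumption 2.1, for every $c>0$,
$$
\operatorname*{ess\,sup}_{\theta\in\mathcal A_c}V^c_T(\theta)=c\,W(S)\quad\text{a.s.}
$$
The essential supremum is already reached by a countable family of strategies, each with finitely many trades and depending only on past quotes.

*Proof.* We may take $c=1$. The inequality $\le$ holds path by path.

For $\varphi\in\mathcal P$, define
$$
\sigma=\inf\{t:V^1_t(\varphi;S)\le0\},\qquad\theta^\varphi=\varphi1_{[0,\sigma)},
$$
with $\inf\emptyset=\infty$. Then $\sigma$ is a stopping time and $\theta^\varphi$ is adapted. Before $\sigma$, the value of $\theta^\varphi$ equals that of $\varphi$, and is positive. From $\sigma$ on it equals $V^1_{\sigma-}(\varphi;S)\ge0$, by property i) of Section 2. Thus $\theta^\varphi\in\mathcal A_1$.

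Moreover, $\theta^\varphi=\varphi$ on the event $\{\min_tV^1_t(\varphi;S)>0\}$. By Lemma 2.4, $\sup_{\varphi\in\mathcal P}V^1_T(\theta^\varphi)=W(S)$. $\square$

**Corollary 5.3.** Let $q\in\mathcal Q$ belong to the support of the law of $S$. Then
$$
\lim_{\varepsilon\downarrow0}\ \inf\big\{c>0:V^c_T(\theta)\ge1_{\{\|S-q\|<\varepsilon\}}\text{ a.s. for some }\theta\in\mathcal A_c\big\}=\frac1{W(q)}.
$$

*Proof.* If $c$ belongs to the above set, then $1\le cW(S)$ a.s. on $\{\|S-q\|<\varepsilon\}$, an event of positive probability. The continuity of $W$ gives the lower bound.

For $0<y<W(q)$, choose $\varphi\in\mathcal P$ with $\min_tV^1_t(\varphi;q)>0$ and $V^1_T(\varphi;q)>y$. Both inequalities persist in a neighborhood of $q$. Hence, for small $\varepsilon$, the strategy $\theta^\varphi/y$ superhedges with capital $1/y$. $\square$

**Remark 5.4.** In [Gua02], the no-arbitrage condition (CAF) serves to bound the volumes of admissible strategies in probability. Under Assumption 2.1, (4) bounds them by a single finite random variable, with no such condition.

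**Remark 5.5.** Let $u$ be a continuous increasing utility function with $u(c)$ finite. In every filtration, the maximal expected utility is at most $E[u(cW(S))]$. Equality holds if $S$ is $\mathcal F_0$-measurable. Indeed, the agent can then select at time $0$ the best among finitely many strategies $c\,\theta^\varphi$, including the zero strategy, and monotone convergence applies. Therefore $E[u(cW(S))]<\infty$ is exactly the condition under which expected utility remains finite for every enlargement of the filtration.

## 6 The case of many risky assets

Corollary 3.4 allows $\log W$ to grow linearly in $d$. In Gaussian markets the true growth is much slower. We consider prices
$$
X^i_t=X^i_0\exp(\mu_it+Y^i_t),\qquad Y^i=\langle\sigma_i,\mathbf B\rangle,\qquad i=1,\dots,d, \tag{5}
$$
where $\sigma_i\in\mathbb R^m$ and $\mathbf B$ is a vector of $m$ independent standard fractional Brownian motions with Hurst index $H\in(0,1)$. All assets have the same constant cost $k$, and $\lambda,\ell$ are as in Section 4. The *Gaussian width* of the market is
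$$
w=E\Big[\max_{i\le d}\langle\sigma_i,G\rangle\Big],\qquad G\sim N(0,I_m).
$$

Let $\mathcal E$ be the separable Banach space of continuous functions $z$ on $[0,\infty)$ with $z(0)=0$ and $z(u)=o(u)$ at infinity. Its norm is $\|z\|=\sup_u|z(u)|/(1+u)$. A standard fractional Brownian motion $B$ is a centered Gaussian element of $\mathcal E$. Denote its Cameron-Martin space by $(\mathcal H,|\cdot|)$, and the unit ball of $\mathcal H$ by $K$.

We use the following standard facts [Bog98, LT91].

- The set $K$ is compact in $\mathcal E$, and $|h(u)|\le|h|u^H$ for $h\in\mathcal H$. In particular, $\|h\|\le|h|$.
- $h\in K$ if and only if $f(h)\le E[f(B)^2]^{1/2}$ for all $f\in\mathcal E^*$.
- If $(e_n)$ is an orthonormal basis of $\mathcal H$, then $B=\sum_n\xi_ne_n$, where the $\xi_n$ are independent standard normal variables. The series converges a.s. and in $L^1(\mathcal E)$.

For $z\in\mathcal E$ we define
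$$
\Psi(z)=\sup_{\tau\ge0}\int_0^\infty e^{-u+z(u\wedge\tau)}\,du,\qquad r_*=r_*(H,k)=\inf\{|h|:h\in\mathcal H,\ \Psi(h)\ge\lambda\}.
$$
Let $z^*(u)=\max_{[0,u]}z$, which is $o(u)$. If $\|z'-z\|\le\varepsilon<1/2$, then
$$
|\Psi(z')-\Psi(z)|\le\int_0^\infty e^{-u+z^*(u)}\big(e^{\varepsilon(1+u)}-1\big)\,du .
$$
Hence $\Psi$ is finite and continuous on $\mathcal E$. Since $\Psi(0)=1$, we have $r_*>0$. Also $r_*<\infty$, because $\Psi$ is unbounded along the positive multiples of any $h\in\mathcal H$ which is positive somewhere.

**Theorem 6.1.** Fix $H$, $k$, $T$ and $\bar\sigma$. Along any sequence of markets (5) with $|\mu_i|,|\sigma_i|\le\bar\sigma$ and $w\to\infty$,
$$
\frac{\log W(S)}{w^{1/H}}\longrightarrow\frac{T}{r_*^{1/H}}\qquad\text{in probability.}
$$
For $H=1/2$, the constant is given by $r_*^2=4\left(\ell-\frac{2k}{1+k}\right)$.

For $d$ independent assets with volatility $\sigma$ we have $w^2\sim2\sigma^2\log d$, which gives the formula in the Introduction. More generally, for such assets $\log W$ is of exact order $(\log d)^{1/(2H)}$.

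The proof consists of four lemmas. The first says that a wide market displays, approximately, all the shapes on the Cameron-Martin sphere and nothing outside the ball. For independent samples, results of this kind go back to Goodman [Goo88]. For correlated ones we borrow the net argument from the proof of Dvoretzky's theorem (see [LT91]).

**Lemma 6.2.** Let $\varepsilon>0$ and $h\in\mathcal H$ with $|h|=1$. There are $C,\kappa>0$, depending only on $\varepsilon,h,H,\bar\sigma$, such that for $w\ge1$ the following hold with probability at least $1-Ce^{-\kappa w^2}$:

i) every $Y^i/w$ lies within distance $\varepsilon$ of $K$ in $\mathcal E$;

ii) some $Y^i/w$ lies within distance $\varepsilon$ of $h$ in $\mathcal E$.

*Proof.* Choose an orthonormal basis of $\mathcal H$ with $e_1=h$. Then $Y^i=\sum_n\langle\sigma_i,G_n\rangle e_n$, where the $G_n$ are independent standard normal vectors in $\mathbb R^m$. We treat separately the terms with $n>N$ and those with $n\le N$.

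Let $R^i=\sum_{n>N}\langle\sigma_i,G_n\rangle e_n$ and $\rho_N=E\|\sum_{n>N}\xi_ne_n\|$, so that $\rho_N\to0$. Consider the subset of $\ell^2$
$$
F=\{(f(e_n))_{n>N}:f\in\mathcal E^*,\ \|f\|\le1\}.
$$
Its Gaussian width is $\rho_N$, and its radius is at most $\sqrt{\pi/2}\,\rho_N\le2\rho_N$. For $y,y'\in F$ we have
$$
|\sigma_i\otimes y-\sigma_j\otimes y'|^2\le2(2\rho_N)^2|\sigma_i-\sigma_j|^2+2\bar\sigma^2|y-y'|^2 .
$$
The Sudakov-Fernique comparison then gives Chevet's inequality [LT91] in the form
$$
E\Big[\max_i\|R^i\|\Big]\le\sqrt2\,(2\rho_Nw+\bar\sigma\rho_N).
$$
Fix $N$ so large that this is at most $\varepsilon w/4$ for all $w\ge1$. The variable $\max_i\|R^i\|$ is a supremum of centered Gaussian variables with standard deviation at most $2\bar\sigma\rho_N$. By Gaussian concentration, it exceeds $\varepsilon w/2$ with probability at most $e^{-\kappa w^2}$.

Now let $\gamma^i=w^{-1}(\langle\sigma_i,G_n\rangle)_{n\le N}\in\mathbb R^N$. For each unit vector $e\in\mathbb R^N$, the variable $\max_i\langle e,\gamma^i\rangle$ has the law of $w^{-1}\max_i\langle\sigma_i,G\rangle$. Thus it lies in $[1-\eta,1+\eta]$, except with probability at most $2e^{-\eta^2w^2/(2\bar\sigma^2)}$.

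Apply this to a finite $\eta$-net of the unit sphere which contains $(1,0,\dots,0)$. Outside the exceptional events, $|\gamma^i|\le(1+\eta)/(1-\eta)$ for all $i$, and $\gamma^i_1\ge1-\eta$ for some $i$. For small $\eta$, every $\gamma^i$ is then within $\varepsilon/2$ of the unit ball, and one of them is within $\varepsilon/2$ of $(1,0,\dots,0)$. Since $\|\cdot\|\le|\cdot|$ on $\mathcal H$, the lemma follows. $\square$

In the next two lemmas we fix $r>0$ and measure time in units of $1/\alpha$, where
$$
\alpha=(w/r)^{1/H}.
$$
We extend (5) beyond $T$, replacing $\mu_it$ by $\mu_i(t\wedge T)$, and we set
$$
z^{i,t}(u)=\log X^i_{t+u/\alpha}-\log X^i_t .
$$
By self-similarity and stationarity of increments, for each $t$ the family $(z^{i,t})_i$ has the law of $(rY^i/w)_i$, up to deterministic terms of norm at most $\bar\sigma/\alpha$. Hence Lemma 6.2 applies to it, after scaling by $r$. The exceptional probabilities are exponentially small in $w^2$. So, with probability tending to one, the conclusions hold simultaneously at any $O(\alpha)$ prescribed times $t$.

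**Lemma 6.3.** If $r<r_*$, then $W(S)\le e^{\alpha T}$ with probability tending to one.

*Proof.* We have $\Psi<\lambda$ on the compact set $rK$. Hence $\Psi<\lambda$ within distance $4\varepsilon$ of $rK$, for some $\varepsilon>0$. With probability tending to one, $z^{i,j/\alpha}$ is within $\varepsilon$ of $rK$ for all $i$ and all integers $0\le j\le\alpha T$.

For $0\le v\le1$, the shift $z\mapsto z(v+\cdot)-z(v)$ has norm at most $4$ on $\mathcal E$. It preserves the law of $B$, and therefore maps $K$ into $K$. It follows that $z^{i,s}$ is within $4\varepsilon$ of $rK$ for all $i$ and all $s\in[0,T]$. As $K$ is symmetric,
$$
\Psi(z^{i,s})<\lambda,\qquad\Psi(-z^{i,s})<\lambda .
$$

Let $\nu$ be the law of $\zeta\wedge T$, where $\zeta$ is exponential with rate $\alpha$. For $s\le t\le T$ put
$$
I=\int_0^\infty\exp\big(-u+z^{i,s}(u\wedge\alpha(t-s))\big)\,du .
$$
By the lack of memory of $\zeta$,
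$$
\int g^{i,+}_{s,t}\,d\nu=e^{-\alpha s}b^i_s(I-\lambda),\qquad\int g^{i,-}_{s,t}\,d\nu=e^{-\alpha s}b^i_s(1-\lambda I).
$$
Now $I\le\Psi(z^{i,s})<\lambda$, and Jensen's inequality gives $I\ge1/\Psi(-z^{i,s})>1/\lambda$. So $\nu$ is a consistent horizon. Since $\nu(\{T\})=e^{-\alpha T}$, the claim follows from Theorem 3.3. $\square$

The matching plan holds many positions at once. New positions are opened in exponentially growing amounts, and their initial losses are covered by the gains on the older ones.

**Lemma 6.4.** If $r>r_*$, there is a constant $c_0>0$ such that $W(S)\ge c_0e^{\alpha T}$ with probability tending to one.

*Proof.* Choose $h_0$ with $|h_0|<r$ and $\Psi(h_0)\ge\lambda$, and let $h=rh_0/|h_0|$. By Jensen's inequality, $\Psi(h)\ge\lambda^{r/|h_0|}>\lambda$. Hence there are $\tau,\eta>0$ such that the bounded, uniformly continuous function
$$
f(u)=\lambda^{-1}e^{h(u\wedge\tau)-\eta}-1
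$$
satisfies $\int_0^\infty e^{-u}f(u)\,du>0$. Approximating the integral by Riemann sums, we find $\delta,c_1>0$ such that
$$
\delta\sum_{n\ge0}e^{-(v+n\delta)}f(v+n\delta)\ge c_1\qquad\text{for all }v\in[0,\delta). \tag{6}
$$

Let $t_j=j\delta/\alpha$. By Lemma 6.2 ii), with probability tending to one, for each $t_j\le T$ there is an asset $i_j$ such that $z^{i_j,t_j}\ge h-\eta$ on $[0,\tau]$. At time $t_j$, spend the amount $\delta e^{j\delta}$ on this asset, and sell the position at time $(t_j+\tau/\alpha)\wedge T$. The sum $g\in\mathcal G$ of these round trips satisfies, for $0\le u\le\alpha T$,
$$
g(u/\alpha)\ge\sum_{0\le j\delta\le u}\delta e^{j\delta}f(u-j\delta)=e^u\,\delta\sum_{0\le j\delta\le u}e^{-(u-j\delta)}f(u-j\delta).
$$
The factor multiplying $e^u$ is the series (6) with $v=u-\delta\lfloor u/\delta\rfloor$, without its terms at the points $u+\delta,u+2\delta,\dots$. With $C=\sup|f|$, these missing terms add up to at most $Ce^{-u}$ in absolute value. Therefore
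$$
g(u/\alpha)\ge c_1e^u-C\qquad\text{for }0\le u\le\alpha T .
$$
By Lemma 3.1 there is a plan $\varphi$ with $V^0(\varphi)\ge g$. Then $\varphi/C$ is $1$-solvent, and its final value is at least $(c_1/C)e^{\alpha T}$. $\square$

**Lemma 6.5.** Let $J(y)=\log y-1+1/y$. If $H=1/2$, then $r_*^2=4J(\lambda)$.

*Proof.* Here $|h|^2=\int_0^\infty h'(u)^2\,du$. Fix $h\in\mathcal H$ and $\tau\ge0$. For $u\le\tau$ set
$$
y(u)=\int_u^\infty e^{u-v+h(v\wedge\tau)-h(u)}\,dv .
$$
Then $y(\tau)=1$, and $y(0)$ is the integral in the definition of $\Psi(h)$. Also $y'=(1-h')y-1$, so that $h'=(1-1/y)-y'/y$. It follows that
$$
(h')^2=\Big(1-\frac1y+\frac{y'}y\Big)^2-4\,\frac{d}{du}J(y).
$$
Integrating over $[0,\tau]$, we get $|h|^2\ge4J(y(0))$. The function $J$ is continuous and increasing on $[1,\infty)$, so $\Psi(h)\ge\lambda$ implies $|h|^2\ge4J(\lambda)$.

Conversely, take
$$
h(u)=2\log\frac{\lambda}{1+(\lambda-1)e^{-u}} .
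$$
The substitution $y=1+(\lambda-1)e^{-u}$ gives
$$
\int_0^\infty e^{-u+h(u)}\,du=\lambda,\qquad|h|^2=4\int_1^\lambda\frac{y-1}{y^2}\,dy=4J(\lambda).
$$
Letting $\tau\to\infty$ in the definition of $\Psi$, we see that $\Psi(h)\ge\lambda$. $\square$

*Proof of Theorem 6.1.* Let $r\uparrow r_*$ in Lemma 6.3 and $r\downarrow r_*$ in Lemma 6.4. The value for $H=1/2$ follows from Lemma 6.5, since $1-1/\lambda=2k/(1+k)$. $\square$

**Remark 6.6.** The function $J$ is the one that Dufresne's gamma law [Duf90] for the reciprocal of a Brownian perpetuity would suggest.

For other values of $H$, the constant can be computed for small costs. Expanding the exponential and using $|h(u)|\le|h|u^H$, we get, as $r\to0$,
$$
\max_{rK}\Psi=1+r\sqrt{v_H}+O(r^2),\qquad v_H=\sup_{\tau\ge0}\operatorname{Var}\int_0^\infty e^{-u}B_{u\wedge\tau}\,du .
$$
Hence $r_*\sim2k/\sqrt{v_H}$ as $k\to0$. For $H\ge1/2$ the covariance of $B$ is nondecreasing in each variable. The supremum then corresponds to $\tau=\infty$, and $v_H=\Gamma(2H+1)/2$.

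## 7 Examples and Counterexamples

### 7.1 One semimartingale asset

Let $x=\log X$ be a continuous semimartingale. By [ŁM13, Theorem 1], both $\ell\,\mathrm{UTV}^\ell(x)$ and $\ell\,\mathrm{DTV}^\ell(x)$ converge a.s. to $\langle x\rangle_T/2$ as $\ell\downarrow0$. Theorem 4.1 then gives
$$
\lim_{k\downarrow0}4k^2\log W(S)=\langle\log X\rangle_T\quad\text{a.s.}
$$
By Corollary 5.3, the price of the realized scenario is thus determined, to leading logarithmic order, by its quadratic variation.

Now fix $k$, and let $x_t=\sigma B_t+\mu t$, where $B$ is a Brownian motion and $\mu\ne0$. By [ŁM13, Fact 11], the two truncated variations grow a.s. at the linear rates $\frac12\left(\mu\coth(\mu\ell/\sigma^2)\pm\mu\right)$. Hence
$$
\lim_{T\to\infty}\frac{\log W(S)}T=\frac{\mu}{2k}\coth\frac{\mu\ell}{\sigma^2}+\frac\mu2\quad\text{a.s.}
$$
When $X$ is a martingale, $\mu=-\sigma^2/2$. Since $\tanh(\ell/2)=k$, the rate reduces to $\sigma^2(1-k^2)/(4k^2)$.

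### 7.2 The edge of the no-arbitrage condition

Example 5.5 of [Gua02] considers a price which oscillates in a band of ratio exactly $\lambda$, and exhibits admissible strategies with unbounded volume. That price crosses the band infinitely often before $T$, so it has no limit at $T$. By (4), such an accumulation cannot be dispensed with: if the price is continuous on $[0,T]$, volume is bounded at the edge and also beyond it. At the edge itself, Theorem 4.1 gives $W=1$.

The same example points out that, at the edge, a position can be built at no cost. With several assets these free positions accumulate. As a result, Theorem 4.1 has no dimension-free analogue in terms of truncated variation at the level $\ell$.

**Example 7.1.** Let $T=d+1$ and $R>1$. The $i$-th price equals $1$ on $[0,i-1]$, increases to $\lambda$ on $[i-1,i]$, and stays constant on $[i,d]$. On $[d,d+1]$ all prices increase together to $\lambda R$. The truncated variation of the vector $x=\log X$ in the maximum norm satisfies
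$$
\sup_{t_0<\dots<t_n}\ \sum_{j=1}^n\Big(\max_i|x^i_{t_j}-x^i_{t_{j-1}}|-\ell\Big)^+\le\log R,
$$
whatever the value of $d$.

Start with capital $1$, buy $1/(2k)$ shares of asset $i$ at time $i-1$, and keep them. Each purchase lowers the liquidation value from $1$ to $0$, and the next price move restores it to $1$. The plan is therefore $1$-solvent, and its final value shows that
$$
W\ge1+d\,\pi_+(R-1).
$$
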